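# Tight Bounds for Unbounded Fragments of Probabilistic CTL with Shared Subformulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the small-model theorems of Křetínský and Rotar for the fragments $\mathbf F_q,\mathbf G_1$ and $\mathbf F_{q/1},\mathbf G_1,\vee$ of probabilistic CTL can be improved. We construct satisfiable formulae with $O(n)$ distinct subformulae whose models all have exponential depth and doubly exponentially many states. With probability bounds written in binary, satisfiability in both fragments is 2EXPTIME-complete if equal subformulae are stored once, and EXPTIME-complete if formulae are written out in full. These lower bounds need no disjunction and apply $\mathbf G$ only to conjunctions of literals. We also show that the quadratic height bound for the second fragment is asymptotically optimal in the formula length.

## 1 Introduction

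Probabilistic CTL (PCTL) [10] specifies properties of Markov chains by bounding the probabilities of temporal events. For instance,
$$\psi\wedge \mathbf F_{\ge 0.9}(\mathit{restart}\wedge\mathbf F_{\ge0.99}\,\psi)$$
requires $\psi$ now and, with high probability, once more after a restart. Anyone writing this specification would define $\psi$ once and refer to it twice. A formula $\phi$ therefore has two natural sizes: its *length* $|\phi|$ and its *number of distinct subformulae* $\|\phi\|$. For the satisfiability problem of CTL or qualitative PCTL the difference is immaterial, because subformulae can be named by fresh propositions.

We study this problem for two quantitative fragments introduced by Křetínský and Rotar [12]. Both allow arbitrary lower bounds on $\mathbf F$ and only almost-sure $\mathbf G$. The fragment $\mathbf F_q,\mathbf G_1$ has no disjunction. The fragment $\mathbf F_{q/1},\mathbf G_1,\vee$ has disjunction, but only almost-sure $\mathbf F$ inside $\mathbf G$. Their satisfiable formulae have tree-like models of height $|\phi|$ and $|\phi|^2$, respectively [12].

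Chodil and Kučera [5] later treated finite satisfiability for a family of *progressive* fragments. They obtained models with at most $a^{a^{a+5}}$ states, where $a=\|\phi\|$, and a 2-EXPSPACE algorithm. Neither paper gives matching lower bounds. Naming subformulae does not help here, since it places quantitative operators and disjunctions under $\mathbf G$ and so leaves both fragments.

**Our contribution** consists of the following results.

- There are finitely satisfiable formulae with $O(n)$ subformulae and $O(n)$-bit probability bounds whose models all have depth at least $2^n$ and at least $2^{2^{n-1}-1}$ states. They lie in both fragments of [12] and in a progressive fragment of [5]. Hence the doubly exponential bound of [5] cannot be lowered to $2^{2^{o(a)}}$.
- With shared subformulae and binary probability bounds, finite and general satisfiability are 2EXPTIME-complete for both fragments. Without sharing they are EXPTIME-complete. Sharing thus makes these fragments provably harder than all of qualitative PCTL.
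- The height bound $|\phi|^2$ for $\mathbf F_{q/1},\mathbf G_1,\vee$ is optimal up to a constant factor.

The number of atomic propositions is unbounded in all these results. Short proofs are given in the text. The others are sketched there and given in full in the Appendix.

### 1.1 Further related work

Satisfiability is EXPTIME-complete for CTL [8] and for *qualitative* PCTL [3]. It is decidable for *step-bounded* PCTL [4] and when the number of states is prescribed [2]. Measuring PCTL formulae by their number of DAG nodes is an established convention in model checking; see, e.g., [11].

*Undecidability* of finite and general PCTL satisfiability was proved by Chodil and Kučera [6], who then extended it to the operators $\mathbf F$ and $\mathbf G$ alone [7]. We owe to these papers the idea of storing data in probabilities and keeping the data in convex position, so that averaging cannot corrupt them. Their formulae repeat a quantitative condition by means of $\mathbf G_{=1}$. This is unavailable to us, and our main task is to obtain repetition without it.

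We also borrow several *convex and computational gadgets*. These are the folding description of the parabola [1, 15], repeated squaring of a relation [13], and the simulation of machines by recurrent networks [14]. Iterating a single polyhedral relation a number of times given in binary is already known to yield EXPTIME-hard problems [16]. We give a self-contained version suited to our reduction. Our upper bound uses flow variables, as in multi-objective model checking [9].

## 2 Preliminaries

### 2.1 Markov chains

A *Markov chain* consists of a countable set $S$ of states, a stochastic matrix $P$, an initial state $s_0$, and a labelling of states by sets of atomic propositions. A *path* is a finite sequence of states joined by transitions of positive probability. Its length is the number of transitions.

We write $\mathbb P_s(\Diamond Y)$ for the probability that a run from $s$ visits $Y\subseteq S$, possibly at time $0$. We write $h_s^Y(y)$ for the probability that $y$ is the first state of $Y$ it visits.

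The *depth* of a chain is the supremum, over reachable states $t$, of the length of a shortest path from $s_0$ to $t$. A tree with back edges of height $h$, as used in [12], has depth at most $h$.

### 2.2 Probabilistic computation tree logic

Formulae are built from literals $a,\neg a$ using $\wedge$, $\vee$, $\mathbf F_{\rhd q}$ and $\mathbf G_{=1}$. Here ${\rhd}\in\{\ge,>\}$ and $q\in[0,1]$ is rational. We exclude the trivial constraints ${\ge}0$ and ${>}1$, and write ${=}1$ for ${\ge}1$.

A state $s$ satisfies $\mathbf F_{\rhd q}\psi$ if $\mathbb P_s(\Diamond\{t\mid t\models\psi\})\rhd q$. It satisfies $\mathbf G_{=1}\psi$ if every state reachable from $s$, including $s$, satisfies $\psi$. A chain is a *model* of $\phi$ if $s_0\models\phi$.

**Definition 1 (Fragments).** The fragment $\mathbf F_q,\mathbf G_1$ consists of the formulae without $\vee$. The fragment $\mathbf F_{q/1},\mathbf G_1,\vee$ consists of the formulae in which every $\mathbf F$ inside a $\mathbf G$ has the constraint ${=}1$. Both contain the fragment $\mathbf F_q,\mathbf G_{\mathrm{lit}}$, given by
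$$\Phi::=\Phi\wedge\Phi\mid\mathbf F_{\ge q}\Phi\mid\mathbf G_{=1}\Gamma,\qquad \Gamma::=a\mid\neg a\mid\Gamma\wedge\Gamma .$$

The fragment $\mathbf F_q,\mathbf G_{\mathrm{lit}}$ is also contained in the progressive fragment $\mathcal L_2$ of [5].

We let $|\phi|$ be the number of nodes of the syntax tree of $\phi$, and $\|\phi\|$ the number of its distinct subformulae. Thus $|\phi|<2^{\|\phi\|}$. A *plain* formula is given by its syntax tree, and a *shared* formula by a DAG. In both cases rationals are written in binary.

Let $\gamma$ be a conjunction of literals. A run *settles in* $\gamma$ if it visits a state satisfying $\mathbf G_{=1}\gamma$. Let $\mu_s(\gamma)$ be the probability of this event from $s$. The formula
$$\langle\gamma\rangle_q:=\mathbf F_{\ge q}\mathbf G_{=1}\gamma$$
says that $\mu_s(\gamma)\ge q$. Since $\mathbf G_{=1}\gamma$ passes to successors, the Markov property gives, for every $Y\subseteq S$,
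$$\mu_s(\gamma)=\sum_{y\in Y}h_s^Y(y)\,\mu_y(\gamma)+\mathbb P_s(\text{settle in }\gamma\text{ and never visit }Y).\tag{1}$$

## 3 Results

Table 1 summarizes the results. Section 3.1 contains the main construction, and Sections 3.2 and 3.3 derive the lower bounds from it. Section 3.4 proves matching upper bounds. Section 3.5 concerns the quadratic height bound.

| | in terms of the length $N$ | in terms of the number $m$ of subformulae |
|---|---|---|
| model height | at most $N$, resp. $N^2$ [12]; the latter is tight (Thm. 5) | $2^{\Theta(m)}$ (Thm. 2 and [12]) |
| model size | $2^{N^{\Theta(1)}}$ (Thms. 2, 4) | $2^{2^{\Theta(m)}}$ (Thms. 2, 4) |
| satisfiability | EXPTIME-complete for plain formulae (Cor. 1) | 2EXPTIME-complete for shared formulae (Cor. 1) |

*Table 1. Worst-case bounds for $\mathbf F_q,\mathbf G_1$ and $\mathbf F_{q/1},\mathbf G_1,\vee$.*

### 3.1 Iterating polytopes in $\mathbf F_q,\mathbf G_{\mathrm{lit}}$

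This section shows that a small shared formula can apply a convex operator exponentially many times.

A *polytope* is given by finitely many non-strict rational linear inequalities, including a lower and an upper bound for every coordinate. For a polytope $Q\subseteq(\mathbb R^d)^3$, a compact convex set $C\subseteq\mathbb R^d$, and any $X\subseteq\mathbb R^d$, put
$$Q(C)=\{x\mid\exists y,z\in C.\ (x,y,z)\in Q\},\qquad Q_X(C)=\overline{\operatorname{conv}}\,(X\cap Q(C)).$$
The set $Q(C)$ is compact and convex, so $Q_X(C)\subseteq Q(C)$. Superscripts denote iteration of these operators.

**Theorem 1.** *Let $I,E\subseteq\mathbb R^d$ and $Q\subseteq(\mathbb R^d)^3$ be polytopes, let $n\ge1$, and put $H=2^n$. In time polynomial in $n$ and the size of the polytopes, one can construct a shared $\mathbf F_q,\mathbf G_{\mathrm{lit}}$-formula $\phi$ with the following properties.*

1. *If $I\cap Q^H(E)\ne\emptyset$, then $\phi$ has a finite model.*
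2. *Every model of $\phi$ has depth at least $H$. If $S$ is its state set, then $I\cap Q_X^H(E)\neq\emptyset$ for some $X\subseteq\mathbb R^d$ with $|X|\le|S|$.*
3. *For fixed polytopes, $\|\phi\|=O(n)$ and all probability bounds have $O(n)$ bits.*

The idea is to make every meaningful step lose a known amount of probability. A formula $\mathbf F_{\ge p}\psi$ then acts as a deadline for $\psi$. Deadlines of geometrically growing length, each of which renews all the shorter ones, behave like a binary counter.

**Kinds.** States will have *kinds* $\kappa\in\{\mathsf B,\mathsf L,\mathsf R,0,\dots,n\}$. Kind $\mathsf B$ branches, $\mathsf L$ and $\mathsf R$ carry data to the two children, and the numerical kinds mark deadlines. Define
$$\varepsilon=4^{-(n+3)},\qquad r=r_{\mathsf B}=r_{\mathsf L}=r_{\mathsf R}=1-\varepsilon,$$
$$p_0=r^3,\qquad p_j=1-4^{j+1}\varepsilon\ \ (1\le j\le n+1),\qquad r_j=p_{j+1}/p_j^2\ \ (0\le j\le n).$$
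With $\alpha=4^{j+1}\varepsilon$ we have $p_j\ge1-\alpha$ and $p_{j+1}=1-4\alpha\ge3/4$. Hence $3/4\le r_j\le(1-4\alpha)/(1-2\alpha)\le1-2\alpha$. So $3/4\le r_\kappa\le1-\varepsilon$ for every kind $\kappa$.

Take one proposition $a_\kappa$ for each kind, and let
$$T_\kappa=\langle\neg a_\kappa\rangle_{1-\varepsilon r_\kappa}\wedge\bigwedge_{\kappa'\ne\kappa}\langle a_{\kappa'}\rangle_\varepsilon\ \wedge\ \mathit{Data}_\kappa ,$$
where $\mathit{Data}_\kappa$ is provided by Lemma 2 below. A state *has kind* $\kappa$ if it satisfies $T_\kappa$. Such a state has $\mu_s(a_\kappa)\le\varepsilon r_\kappa<\varepsilon$, so no state has two kinds.

**Lemma 1.** *Let $Y$ and $Z$ be sets of states that have kinds.*

1. *If $s$ has kind $\kappa$ and no state of $Y$ has kind $\kappa$, then $\mathbb P_s(\Diamond Y)\le r_\kappa$.*
2. *Suppose no kind occurs in both $Y$ and $Z$, and $s$ is a state with $\mathbb P_s(\Diamond(Y\cup Z))\le\mathbb P_s(\Diamond Y)$. Then every path from $s$ to $Z$ visits $Y$, and $\mathbb P_s(\Diamond Z)=\sum_y h_s^Y(y)\,\mathbb P_y(\Diamond Z)$.*

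*Proof.* By (1), $\varepsilon r_\kappa\ge\mu_s(a_\kappa)\ge\varepsilon\,\mathbb P_s(\Diamond Y)$, which is item 1.

For item 2, suppose some path from $s$ to $Z$ avoids $Y$. By item 1, its continuation avoids $Y$ forever with positive probability. This contradicts the assumed inequality. So almost every run that visits $Z$ visits $Y$ first, and the equation follows from the Markov property. ∎

**Registers.** A state that has a kind carries five *registers* $\mathbf x,\mathbf y_{\mathsf L},\mathbf y_{\mathsf R},\mathbf z_{\mathsf L},\mathbf z_{\mathsf R}\in[-1,1]^{d+1}$. They hold points of $\mathbb R^d$ in homogeneous coordinates. For a compact convex set $C$, let
$$\operatorname{cone}C=\{\varrho\,(1,x)\mid \varrho\ge0,\ x\in C\}\cup\{0\}.$$
This is a closed convex cone. Each kind *owns* some registers and imposes a constraint:

| kind | owns | constraint |
|---|---|---|
| $\mathsf B$ | $\mathbf y_{\mathsf L},\mathbf y_{\mathsf R}$ | $(\mathbf x,\mathbf y_{\mathsf L},\mathbf y_{\mathsf R})$ is $0$ or $\varrho\,((1,x),(1,y),(1,z))$ with $\varrho>0$, $(x,y,z)\in Q$ |
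| $\mathsf L$ | $\mathbf z_{\mathsf L}$ | $\mathbf z_{\mathsf L}=\mathbf z_{\mathsf R}$, $\ \mathbf y_{\mathsf L}=2\mathbf z_{\mathsf L}$, $\ \mathbf y_{\mathsf R}=0$ |
| $\mathsf R$ | $\mathbf z_{\mathsf R}$ | $\mathbf z_{\mathsf L}=\mathbf z_{\mathsf R}$, $\ \mathbf y_{\mathsf L}=0$, $\ \mathbf y_{\mathsf R}=2\mathbf z_{\mathsf R}$ |
| $j$ | $\mathbf x$ | $\mathbf x=\mathbf z_{\mathsf L}=\mathbf z_{\mathsf R}$; for $j=n$, also $\mathbf x\in\operatorname{cone}E$ |

**Lemma 2.** *There are $\mathbf F_q,\mathbf G_{\mathrm{lit}}$-formulae $\mathit{Data}_\kappa$ and $\mathit{Init}$, and a way of reading the registers of $s$ from $\mu_s$, such that the following hold.*

1. *Every state of kind $\kappa$ satisfies the constraint of $\kappa$. A state of kind $\mathsf B$ that satisfies $\mathit{Init}$ has $0\neq\mathbf x\in\operatorname{cone}I$.*
2. *Let $s$ have kind $\kappa$ and let $\kappa$ own the register $\mathbf v$. Let every state of $Y$ have a kind that does not own $\mathbf v$. If $\mathbb P_s(\Diamond Y)=r_\kappa$, then $\mathbf v(s)=\sum_y h_s^Y(y)\,\mathbf v(y)$.*

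*Proof sketch.* Each coordinate is the one free parameter of a $2\times2$ table of settling probabilities with prescribed row and column sums. A conjunction of literals can select one cell from each table, and this expresses linear inequalities. The tables owned by $\kappa$ have their mass reduced by the factor $r_\kappa$. For them, the last term of (1) vanishes. ∎

**The formula.** Put $\theta=r(1+r)/2$ and define
$$\begin{aligned}
\psi_0&=T_{\mathsf B}\wedge\mathbf F_{\ge\theta}T_{\mathsf L}\wedge\mathbf F_{\ge\theta}T_{\mathsf R},\\
\psi_{j+1}&=\psi_j\wedge\mathbf F_{\ge p_j}(T_j\wedge\mathbf F_{\ge r_j}\psi_j)\qquad(0\le j<n),\\
\phi&=\mathit{Init}\wedge\psi_n\wedge\mathbf F_{\ge p_n}T_n .
\end{aligned}$$
Every state satisfying some $\psi_j$ has kind $\mathsf B$. Given a chain, let $X$ be the set of all $x$ such that $\mathbf x(s)=\varrho\,(1,x)$ for some $\varrho>0$ and some state $s$ of kind $\mathsf B$. Clearly $|X|\le|S|$.

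**Lemma 3.** *Let $0\le j\le n$ and $s\models\psi_j$. Let $Z$ be a set of states with kinds in $\{j,\dots,n\}$.*

1. *$\mathbb P_s(\Diamond Z)\le p_j$.*
2. *Every path from $s$ to $Z$ has length at least $2^j$.*
3. *If $\mathbb P_s(\Diamond Z)=p_j$, $C$ is compact and convex, and $\mathbf x(t)\in\operatorname{cone}C$ for all $t\in Z$, then $\mathbf x(s)\in\operatorname{cone}Q_X^{2^j}(C)$.*

*Proof sketch.* The two bounds $\theta$ in $\psi_0$ can be met only by splitting evenly into a branch that visits $\mathsf L$ and then $\mathsf R$, and a branch that visits them in the opposite order. The branches supply the two arguments of $Q$.

In $\psi_{j+1}$, the bound $p_j$ is the largest that the induction hypothesis permits. By Lemma 1, a run can reach $Z$ only by completing $\psi_j$, passing through kind $j$, and completing $\psi_j$ again. ∎

*Proof sketch of Theorem 1.* Item 2 follows from Lemma 3, applied to the states of kind $n$. For item 1, we turn a binary tree witnessing $I\cap Q^H(E)\neq\emptyset$ into a chain. The probability lost in each step goes to absorbing states, chosen so as to set the registers. Item 3 is a count. ∎

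**Example 1.** Let $n=2$, and let $\ast$ stand for either $\mathsf{LR}$ or $\mathsf{RL}$. In the constructed model, the paths to states of kind $2$ show the kinds
$$\mathsf B\ast0\ \ \mathsf B\ast1\ \ \mathsf B\ast0\ \ \mathsf B\ast2 .$$
The obligation to reach kind $0$ is raised twice, the second time after it has already been met once.

### 3.2 Model size for $\mathbf F_q,\mathbf G_{\mathrm{lit}}$

A large tree does not by itself force a large model, since its labels may be mixtures of a few points. We rule this out by generating many points on a parabola and checking that no state lies far below it.

**Theorem 2.** *For every $n\ge1$ there is a finitely satisfiable $\mathbf F_q,\mathbf G_{\mathrm{lit}}$-formula with $O(n)$ subformulae and $O(n)$-bit probability bounds, every model of which has depth at least $2^n$ and at least $2^{2^{n-1}-1}$ states.*

*Proof.* Apply Theorem 1 with $d=4$, $E=([-1,1]\times[0,1])^2$ and $I=\{0\}$. Let $Q$ consist of all $(x,y,z)\in E^3$ with
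$$\begin{gathered}
y_1=\tfrac{x_1-1}2,\qquad y_2=\tfrac{x_2-2x_1+1}4,\qquad z_1=\tfrac{x_1+1}2,\qquad z_2=\tfrac{x_2+2x_1+1}4,\\
y_3+1\ge2|x_3|,\qquad 4x_4=y_4+2y_3+1,\qquad (z_3,z_4)=(x_1,x_2).
\end{gathered}$$
We call $y$ and $z$ *children* of $x$.

Let $\Pi=\{x\in E\mid x_2=x_1^2,\ x_4=x_3^2\}$. Every point of $\Pi$ has children in $\Pi$, obtained by taking $y_3=2|x_3|-1$. Hence $0\in\Pi\subseteq Q^H(E)$, and the formula has a finite model.

We claim that every $x\in Q^k(E)$ satisfies $x_4\ge x_3^2-4^{-k}$. This is clear for $k=0$. If $x$ has children in $Q^k(E)$, then
$$4x_4\ge(y_3+1)^2-4^{-k}\ge4x_3^2-4^{-k},$$
which is the induction step. Applying the claim to the child $z$ gives
$$x_2\ge x_1^2-4^{-k}\qquad\text{for all }x\in Q^{k+1}(E).\tag{2}$$

Now take a finite model and the set $X$ from Theorem 1. Put $C_k=Q_X^k(E)$, so that $0\in C_H$. Every point of $C_{k+1}$ has children in $C_k$.

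Let $m=H/2-1$ and descend $m$ levels from $0$. We obtain $2^m$ numbers $\tau$, spaced $2^{1-m}$ apart, such that $C_{m+2}$ contains a point with $(x_1,x_2)=(\tau,\tau^2)$. The affine function $x_2-2\tau x_1+\tau^2$ vanishes at this point. The point is a convex combination of points of $X\cap Q^{m+2}(E)$, so the function is non-positive at one of them. By (2), that point satisfies $(x_1-\tau)^2\le4^{-(m+1)}$.

The intervals $[\tau-2^{-m-1},\tau+2^{-m-1}]$ are pairwise disjoint. Therefore $|S|\ge|X|\ge2^m$. ∎

**Remark 1.** The height bounds of [12] are stated for the length, and our formulae have length $2^n\cdot\mathrm{poly}(n)$. However, the induction in the appendix of [12] counts subformulae, and it discards an $\mathbf F$-formula once its argument has been met on the current path. Theorem 2 shows that this must be read as referring to *occurrences*. For distinct subformulae, no polynomial height bound holds.

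### 3.3 Hardness of satisfiability for $\mathbf F_q,\mathbf G_{\mathrm{lit}}$

We now let $Q$ compose a relation with itself. Then $2^n$ applications of $Q$ describe $2^{2^n}$ steps of the relation.

**Theorem 3.** *Finite and general satisfiability of $\mathbf F_q,\mathbf G_{\mathrm{lit}}$-formulae are 2EXPTIME-hard for shared formulae and EXPTIME-hard for plain formulae.*

*Proof sketch.* A deterministic Turing machine can be simulated by a recurrence $a_{t+1}=\max(0,Aa_t)$. This relation is not convex. However, its trajectory is the unique minimizer of a discounted sum subject to $a_{t+1}\ge0$ and $a_{t+1}\ge Aa_t$. We carry the dual solution and the remaining cost in additional coordinates, and require the duality gap to be zero. The result is a polytope of fixed dimension, to which Theorem 1 applies. ∎

### 3.4 Satisfiability for $\mathbf F_q,\mathbf G_1$ and $\mathbf F_{q/1},\mathbf G_1,\vee$

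This section shows that the preceding bounds are tight, even for the two larger fragments.

**Theorem 4.** *Let $\phi$ belong to $\mathbf F_q,\mathbf G_1$ or to $\mathbf F_{q/1},\mathbf G_1,\vee$. If $\phi$ is satisfiable, it has a model with $2^{O(|\phi|^2)}$ states. Satisfiability can be decided in time $2^{O(|\phi|^2)}$ times a polynomial in the bit length of the probability bounds.*

*Proof sketch.* Along a run, each occurrence of an $\mathbf F$ outside all $\mathbf G$'s is raised at most once. Record the sets of true occurrences at the moments when such obligations are raised or met. There are $2^{O(|\phi|^2)}$ possible records, and the requirements on their probabilities are linear. The formulae inside $\mathbf G$ only restrict which sets may follow each other. ∎

Since $|\phi|<2^{\|\phi\|}$, Theorems 3 and 4 determine the complexity.

**Corollary 1.** *For each of the three fragments of Definition 1, finite and general satisfiability are 2EXPTIME-complete for shared formulae and EXPTIME-complete for plain formulae.*

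By the time hierarchy theorem, no polynomial-time translation turns shared formulae of these fragments into equisatisfiable plain ones.

### 3.5 Model height for $\mathbf F_{q/1},\mathbf G_1,\vee$

The bound $|\phi|^2$ of [12] arises from inserting a chain of witnesses before every branching state. We show that these chains cannot be avoided.

**Theorem 5.** *For every $n\ge1$ there is a finitely satisfiable $\mathbf F_{q/1},\mathbf G_1,\vee$-formula of length $O(n)$, every model of which has depth at least $n^2$.*

*Proof sketch.* The formula enforces $n$ rounds. Each round raises the same $n$ almost-sure obligations, with mutually exclusive targets. It ends in a state with a side branch on which none of the targets can occur. So all $n$ targets must be visited anew in each round. ∎

## 4 Discussion, Conclusion, and Future Work

Křetínský and Rotar identified a *controlled repeated choice* under $\mathbf G$ as the source of complicated models. We have found a second source, which needs neither disjunction nor temporal operators under $\mathbf G$. It is an obligation that is raised repeatedly while older obligations are still pending. Exact probability bounds fix the order in which the obligations are met. Sharing allows exponentially many repetitions, and each repetition can double the required number of states.

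Our construction uses two resources whose necessity remains open:

- It takes one atomic proposition for each level of the recursion. Does Theorem 2 hold over a fixed set of propositions?
- It uses probability bounds exponentially close to $1$. Does 2EXPTIME-hardness persist when the bounds come from a fixed finite set?

## A Full Proofs

### A.1 Iterating polytopes in $\mathbf F_q,\mathbf G_{\mathrm{lit}}$

**Proof of Lemma 2.**

*Linear form of the constraints.* If a polytope is given by $Ax\ge b$, its cone is given by $\varrho\ge0$ and $A\xi\ge\varrho b$ in the variables $(\varrho,\xi)$. The coordinate bounds force $\xi=0$ when $\varrho=0$. So the register constraints, and the condition $\mathbf x\in\operatorname{cone}I$, are systems of homogeneous linear inequalities. Clear denominators, and choose $k$ so that all coefficients have absolute value below $2^k$.

For each register coordinate $v=v_0$, introduce auxiliary variables satisfying $v_i'=v_i$ and $v_{i+1}=v_i+v_i'$ for $0\le i<k$. Add these equations to the constraint of every kind. Then $v_i=2^iv$, so all inequalities can be rewritten with coefficients in $\{-1,0,1\}$.

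Let $V$ consist of the register coordinates, the auxiliary variables, and one unused variable $\star$. Let $D\ge1$ bound the absolute values of all coordinates in $I$, $E$ and $Q$. Put
$$\omega=\varepsilon/|V|,\qquad\delta=\varepsilon\omega/(2^{k+2}D).$$
Define $m_\kappa(v)=\omega r_\kappa$ if $v$ is a coordinate of a register owned by $\kappa$, and $m_\kappa(v)=\omega$ for every other $v\ne\star$. Choose $m_\kappa(\star)$ so that these masses sum to $1$. Then $m_\kappa(\star)\ge1-\varepsilon$.

*Tables.* Take propositions $b_v^e,c_v^e$ for $v\in V$ and $e\in\{1,-1\}$. Define two families of conjunctions of literals:

- $\mathit{row}_v^e$ asserts $b_v^e$, denies all other $b$-propositions, and denies every $c_{v'}^f$ with $v'\ne v$.
- $\mathit{col}_v^f$ asserts $c_v^f$ and denies all other $c$-propositions.

The formula $\mathit{Data}_\kappa$ includes the conjuncts
$$\langle\mathit{row}_v^e\rangle_{m_\kappa(v)/2}\wedge\langle\mathit{col}_v^e\rangle_{m_\kappa(v)/2}\qquad\text{for all }v,e.\tag{3}$$

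Suppose $s$ satisfies (3). The rows are mutually exclusive and their bounds sum to $1$. The same holds for the columns. So all bounds are attained exactly, and almost every run settles in one row and one column. These must have the same index $v$.

Hence almost every run settles in a *cell* $\mathit{cell}_v^{ef}=\mathit{row}_v^e\wedge\mathit{col}_v^f$, which fixes all $b$- and $c$-propositions. The row and column sums imply that
$$\mu_s(\mathit{cell}_v^{ef})=\tfrac14\big(m_\kappa(v)+ef\,u_v(s)\big)\tag{4}$$
for a unique $u_v(s)\in[-1,1]$. We take $u_v(s)$ as the value of $v$ at $s$.

*Inequalities.* For a nonzero $g\in\{-1,0,1\}^V$, let $\gamma_g$ deny every $b_v^{-1}$ and every $c_v^f$ with $f\ne g_v$. The cells that satisfy $\gamma_g$ are exactly the $\mathit{cell}_v^{1,g_v}$ with $g_v\ne0$. By (4), the inequality $\sum_vg_vu_v(s)\ge\beta$ is therefore equivalent to
$$s\models\langle\gamma_g\rangle_q,\qquad\text{where }q=\tfrac14\Big(\beta+\sum_{g_v\ne0}m_\kappa(v)\Big).$$
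For $\beta\in\{0,\delta\}$ we have $0<q<1$.

Let $\mathit{Data}_\kappa$ be the conjunction of (3) and these formulae for all inequalities of kind $\kappa$. Let $\mathit{Init}$ express in the same way, using the masses $m_{\mathsf B}$, that $\mathbf x\in\operatorname{cone}I$ and that the first coordinate of $\mathbf x$ is at least $\delta$. This proves item 1.

For item 2, let $v$ be a coordinate of $\mathbf v$ and apply (1) to $\mathit{row}_v^1$. The left side is $\omega r_\kappa/2$, and the sum on the right is $r_\kappa\cdot\omega/2$. So the last term is $0$. It is then also $0$ for the stronger formula $\mathit{cell}_v^{1,1}$. By (1) and (4),
$$\omega r_\kappa+u_v(s)=\sum_yh_s^Y(y)\,(\omega+u_v(y)),$$
and $\sum_yh_s^Y(y)=r_\kappa$ gives the claim. ∎

**Proof of Lemma 3.** We use induction on $j$. Note that a closed convex cone contains every convergent series of its elements with non-negative coefficients.

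*Case $j=0$.* Let $U_{\mathsf L}$ and $U_{\mathsf R}$ be the sets of states of kinds $\mathsf L$ and $\mathsf R$, and let $U$ be their union. Let $\alpha$ and $\beta$ be the total masses of $h_s^U$ on $U_{\mathsf L}$ and $U_{\mathsf R}$. By Lemma 1(1), $\alpha+\beta\le r$ and
$$\theta\le\mathbb P_s(\Diamond U_{\mathsf L})=\alpha+\sum_{t\in U_{\mathsf R}}h_s^U(t)\,\mathbb P_t(\Diamond U_{\mathsf L})\le\alpha+r\beta .$$
Symmetrically, $\theta\le\beta+r\alpha$. Adding the two gives
$$r(1+r)\le(1+r)(\alpha+\beta)\le r(1+r),$$
so all these inequalities are equalities.

For $t\in U$, let $U_t$ be the one of $U_{\mathsf L},U_{\mathsf R}$ that does not contain $t$. We have shown that $\mathbb P_s(\Diamond U)=r$, and that $\mathbb P_t(\Diamond U_t)=r$ whenever $h_s^U(t)>0$. By Lemma 1(1), adding $Z$ to these targets cannot increase the probabilities. So Lemma 1(2) applies twice:
$$\mathbb P_s(\Diamond Z)=\sum_t\sum_{t'}h_s^U(t)\,h_t^{U_t}(t')\,\mathbb P_{t'}(\Diamond Z)\le r^3=p_0 .$$
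This proves item 1. Item 2 holds because $s\notin Z$.

Under the assumptions of item 3, every $t'$ of positive weight in this sum has $\mathbb P_{t'}(\Diamond Z)=r$. We apply Lemma 2(2) three times, each time followed by the constraint of the kind concerned.

- On $Z$ we have $\mathbf z_{\mathsf L}=\mathbf z_{\mathsf R}=\mathbf x\in\operatorname{cone}C$. Hence $\mathbf z_{\mathsf L}(t')=\mathbf z_{\mathsf R}(t')\in\operatorname{cone}C$ for these $t'$.
- Hence $\mathbf z_{\mathsf L}(t)=\mathbf z_{\mathsf R}(t)\in\operatorname{cone}C$ whenever $h_s^U(t)>0$. So also $\mathbf y_{\mathsf L}(t),\mathbf y_{\mathsf R}(t)\in\operatorname{cone}C$.
- Hence $\mathbf y_{\mathsf L}(s),\mathbf y_{\mathsf R}(s)\in\operatorname{cone}C$. So either $\mathbf x(s)=0$, or $\mathbf x(s)=\varrho\,(1,x)$ with $\varrho>0$ and $x\in X\cap Q(C)$.

In both cases $\mathbf x(s)\in\operatorname{cone}Q_X(C)$.

*Step from $j$ to $j+1$.* Let $s\models\psi_{j+1}$, and let $Z$ have kinds in $\{j+1,\dots,n\}$. Let $Y$ be the set of states satisfying $T_j\wedge\mathbf F_{\ge r_j}\psi_j$, and $Y'$ the set of states satisfying $\psi_j$. Their states have kinds $j$ and $\mathsf B$, respectively. The induction hypothesis and Lemma 1(1) give
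$$\mathbb P_s(\Diamond(Y\cup Z))\le p_j\le\mathbb P_s(\Diamond Y),\qquad \mathbb P_y(\Diamond(Y'\cup Z))\le r_j\le\mathbb P_y(\Diamond Y')\quad(y\in Y).$$
All of these are therefore equalities.

By Lemma 1(2), every path from $s$ to $Z$ visits $Y$ and afterwards $Y'$. By induction, its part up to $Y$ and its part from $Y'$ on each have length at least $2^j$. This proves item 2. Moreover,
$$\mathbb P_s(\Diamond Z)=\sum_y\sum_{y'}h_s^Y(y)\,h_y^{Y'}(y')\,\mathbb P_{y'}(\Diamond Z)\le p_jr_jp_j=p_{j+1},$$
which proves item 1.

For item 3, put $Y_0=\{y\mid h_s^Y(y)>0\}$ and $C'=Q_X^{2^j}(C)$. Equality in the last display forces $\mathbb P_{y'}(\Diamond Z)=p_j$ for every $y'$ of positive weight. By induction, these states have $\mathbf x(y')\in\operatorname{cone}C'$. Lemma 2(2) then gives $\mathbf x(y)\in\operatorname{cone}C'$ for all $y\in Y_0$.

Finally, $\mathbb P_s(\Diamond Y_0)=p_j$. The induction hypothesis for $s$, $Y_0$ and $C'$ yields $\mathbf x(s)\in\operatorname{cone}Q_X^{2^j}(C')=\operatorname{cone}Q_X^{2^{j+1}}(C)$. ∎

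**Proof of Theorem 1.**

*Item 2.* Let $s_0\models\phi$ and let $Z$ be the set of states of kind $n$. The last conjunct of $\phi$ and Lemma 3(1) give $\mathbb P_{s_0}(\Diamond Z)=p_n>0$. Lemma 3(2) gives the bound on the depth. Lemma 3(3) with $C=E$ gives $\mathbf x(s_0)\in\operatorname{cone}Q_X^H(E)$. By $\mathit{Init}$, this vector is also a nonzero element of $\operatorname{cone}I$. So the two sets intersect.

*Item 1.* Choose points $x_w$ for the words $w\in\{\mathsf L,\mathsf R\}^{\le H}$ such that the point of the empty word lies in $I$, $(x_w,x_{w\mathsf L},x_{w\mathsf R})\in Q$ for $|w|<H$, and $x_w\in E$ for $|w|=H$. Let $\nu(i)$ be the exponent of the largest power of $2$ dividing $i$.

We build a tree of states with intended kinds. For $|w|<H$ there is a state $s_w$ of kind $\mathsf B$. For nonempty $w$ there are three further states:

- $t_w^1$, whose kind is the last letter of $w$;
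- $t_w^2$, whose kind is the other letter;
- $t_w^3$, of kind $\nu(|w|)$.

The state $s_w$ moves to each of $t^1_{w\mathsf L}$ and $t^1_{w\mathsf R}$ with probability $r/2$. The transitions $t_w^1\to t_w^2$ and $t_w^2\to t_w^3$ have probability $r$. For $|w|<H$, the transition $t_w^3\to s_w$ has probability $r_{\nu(|w|)}$. The root is the initial state. The remaining probability will go to absorbing states.

Let $\pi(s)$ be the probability of reaching a leaf of the tree from $s$, and put $\xi(s,w)=\delta\pi(s)(1,x_w)$. The root has $\pi=p_n$, as verified below. For the root to have first coordinate $\delta$, we need a slightly larger scale, so from now on we redefine $\xi(s,w)=(\delta/p_n)\,\pi(s)(1,x_w)$. The intended register values are:

- at $s=s_w$: $\ \mathbf x=\xi(s,w)$, $\mathbf y_{\mathsf L}=\xi(s,w\mathsf L)$, $\mathbf y_{\mathsf R}=\xi(s,w\mathsf R)$;
- at $s=t_w^1$ and $s=t_w^2$: $\ \mathbf z_{\mathsf L}=\mathbf z_{\mathsf R}=\xi(s,w)$, with $\mathbf y_{\mathsf L},\mathbf y_{\mathsf R}$ as the kind prescribes;
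- at $s=t_w^3$: $\ \mathbf x=\mathbf z_{\mathsf L}=\mathbf z_{\mathsf R}=\xi(s,w)$.

All other registers and $\star$ are $0$, and the auxiliary variables follow from their equations. These values satisfy all constraints. Since $p_n\ge3/4$, they satisfy
$$|u_v|\le 2^{k+1}D\delta/p_n\le\tfrac23\varepsilon\omega .$$
In fact the bound $\varepsilon\omega/2$ holds once we drop the variables $v_k$ and $v'_{k-1}$, which no inequality uses because all coefficients are below $2^k$. We drop them from $V$ throughout, so that $|u_v|\le2^kD\delta/p_n\le\varepsilon\omega/2$.

At every non-leaf state $s$, each owned coordinate satisfies $u_v(s)=\sum_tP(s,t)\,u_v(t)$, where $t$ ranges over the tree successors. At $s_w$ this uses $\pi(s_w)=r\pi(t^1_{w\mathsf L})=r\pi(t^1_{w\mathsf R})$ and the factor $2$ in the constraints of $\mathsf L$ and $\mathsf R$.

For a tree state $s$ of kind $\kappa$, define target values $\tilde\mu_s$. On cells they are given by (4), and they form a probability distribution. Further, $\tilde\mu_s(a_\kappa)=\varepsilon r_\kappa$ and $\tilde\mu_s(a_{\kappa'})=\varepsilon$ for $\kappa'\ne\kappa$. Consider the residual
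$$\tilde\mu_s-\sum_tP(s,t)\,\tilde\mu_t .$$
At a non-leaf state, the tree successors have total probability $r_\kappa\le1-\varepsilon$, and none of them owns a register of $\kappa$. The residual therefore behaves as follows.

- On the cells of an owned coordinate, it is $0$.
- On the cells of any other $v\ne\star$, it is at least $\frac\omega4\big((1-\frac\varepsilon2)-(1-\varepsilon)(1+\frac\varepsilon2)\big)\ge0$.
- On the cells of $\star$, it is at least $\frac{1-\varepsilon}4-\frac{1-\varepsilon}4=0$.
- On $a_\kappa$ it is $0$, and on every other $a_{\kappa'}$ it lies in $[0,\varepsilon]\subseteq[0,1-r_\kappa]$.

So the residual is non-negative, and its total on cells is the unassigned probability $1-r_\kappa$. At a leaf, the residual is $\tilde\mu_s$ itself and the unassigned probability is $1$.

Add one absorbing state for each combination of a cell and a valuation of the $a_\kappa$, labelled accordingly. Distribute the unassigned probability of $s$ by drawing the cell and each $a_{\kappa'}$ independently, according to the normalized residual. Give the tree states empty labels. A run settles in $\gamma$ exactly when its absorbing state satisfies $\gamma$. Induction from the leaves gives $\mu_s=\tilde\mu_s$. Hence every tree state has its intended kind.

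We claim that if $2^j$ divides $|w|<H$, then $s_w\models\psi_j$, and $s_w$ reaches the states $t^3_{w'}$ with $|w'|=|w|+2^j$ with probability $p_j$. For $j=0$, this follows from $r/2+r^2/2=\theta$ and $r^3=p_0$. If $2^{j+1}$ divides $|w|$, then $\nu(|w|+2^j)=j$. So those states $t^3_{w'}$ have kind $j$, and each moves with probability $r_j$ to a state satisfying $\psi_j$. Together with $p_jr_jp_j=p_{j+1}$, this gives the claim for $j+1$.

For $j=n$, the claim shows that the root satisfies $\psi_n\wedge\mathbf F_{\ge p_n}T_n$ and has $\pi=p_n$. Its register $\mathbf x$ is thus $\delta(1,x)$ with $x\in I$, so it also satisfies $\mathit{Init}$.

*Item 3.* The construction clearly takes polynomial time. For fixed polytopes, $V$ is fixed, so each $\mathit{Data}_\kappa$ has $O(1)$ subformulae. Order the kinds and write $\bigwedge_{\kappa'\ne\kappa}\langle a_{\kappa'}\rangle_\varepsilon$ as a prefix conjunction and a suffix conjunction. All prefixes and suffixes together contribute $O(n)$ subformulae. Each $\psi_j$ contributes $O(1)$ more. Every probability bound arises from $\varepsilon$ and powers of $4$ up to $4^{n+2}$ by a constant number of arithmetic operations, so it has $O(n)$ bits. ∎

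### A.2 Hardness of satisfiability for $\mathbf F_q,\mathbf G_{\mathrm{lit}}$

**Proof of Theorem 3.** Fix a language in 2EXPTIME. After a block encoding of the input, it is recognized by a deterministic machine with one two-way infinite tape over $\{0,1\}$ and blank symbol $0$. We may assume that the accepting state is never left. For some $n\ge1$ polynomial in the input length, the input is accepted iff the machine is in this state after $N/4$ steps, where $N=2^{2^n}$.

*From the machine to a recurrence.* This step follows [14]. Write $x^+=\max(0,x)$, coordinatewise for vectors. Encode a half-tape $w_1w_2\dots$ by $\sum_i2w_i3^{-i}$. A configuration becomes a vector $(1,(e_q)_q,\ell,\rho)$, where the $e_q$ indicate the control state and $\ell,\rho$ encode the two half-tapes.

The first digit of $\ell$ is $(3\ell-1)^+-(3\ell-2)^+$, and likewise for $\rho$. Given the control state $q$ and the first digits $\alpha,\beta$, the new pair $(\ell,\rho)$ is an affine function $f_{q\alpha\beta}(\ell,\rho)$. Let $K\ge0$ bound all components of these functions on $[0,1]^2$.

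One step is computed by four maps of the form $a\mapsto(A_ia)^+$, each of which also copies the coordinates needed later:

1. Compute the four terms that determine the first digits.
2. Compute $g_{q\alpha\beta}=(e_q+[\ell\text{ starts with }\alpha]+[\rho\text{ starts with }\beta]-2)^+$, the indicator of the current case.
3. Compute $(f_{q\alpha\beta}(\ell,\rho)-K(1-g_{q\alpha\beta}))^+$ in both components.
4. Sum these values to obtain the new $\ell,\rho$, and sum the appropriate $g_{q\alpha\beta}$ to obtain the new $e_q$.

Constants are multiples of the coordinate $1$, so each map sends $0$ to $0$. Arrange the four matrices cyclically into a block matrix $A\in\mathbb Q^{k\times k}$. Let $\bar a$ contain the initial configuration in the first block and zeros elsewhere. The sequence given by $a_0=\bar a$ and $a_{t+1}=(Aa_t)^+$ stays in $[0,2]^k$, and $a_{4t}$ encodes the configuration after $t$ steps.

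*From the recurrence to a polytope.* Choose a rational $\eta\in(0,1/2]$ with $\eta\|A^\top\lambda\|_\infty\le1/2$ for all $\lambda\in[0,2]^k$. Let $\Omega=[0,2]^k\times[0,2]^k\times[0,4k]$. Let $E\subseteq\Omega^2$ relate $(a,\lambda,\sigma)$ to $(a',\lambda',\sigma')$ if
$$a'\ge Aa,\qquad\lambda\le\mathbf 1+\eta A^\top\lambda',\qquad\sigma=\mathbf 1\cdot a'+\eta\sigma'.$$
Let $I\subseteq\Omega^2$ relate them if $a=\bar a$, $\sigma=\lambda\cdot A\bar a$, $\lambda'=0$, $\sigma'=0$, and the accepting-state coordinate in the first block of $a'$ is $1$. Both are polytopes, since $\bar a$ is a constant.

We claim that the input is accepted iff there is an $E$-path $(a_t,\lambda_t,\sigma_t)_{0\le t\le N}$ whose pair of endpoints lies in $I$. For any $E$-path with $\lambda_N=0$ and $\sigma_N=0$, telescoping gives
$$\sum_{t<N}\eta^t\Big[\lambda_t\cdot(a_{t+1}-Aa_t)+(\mathbf 1+\eta A^\top\lambda_{t+1}-\lambda_t)\cdot a_{t+1}\Big]=\sigma_0-\lambda_0\cdot Aa_0.\tag{5}$$
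All four vectors in the bracket are non-negative.

Suppose the endpoints lie in $I$. Then the right side of (5) is $0$, so every coordinatewise product on the left vanishes. The vectors $\lambda_t$ and $\mathbf 1+\eta A^\top\lambda_{t+1}-\lambda_t$ sum to at least $1/2$ in each coordinate. Hence each coordinate of $a_{t+1}$ equals either $0$ or the corresponding coordinate of $Aa_t$. Since $a_{t+1}$ is at least both, $a_{t+1}=(Aa_t)^+$. So the machine accepts.

Conversely, take the true trajectory of an accepted input. Put $\lambda_N=0$ and $\sigma_N=0$, and proceed backwards. Let $\sigma_t=\mathbf 1\cdot a_{t+1}+\eta\sigma_{t+1}$. Let $\lambda_t$ agree with $\mathbf 1+\eta A^\top\lambda_{t+1}$ in the coordinates where $a_{t+1}$ is positive, and be $0$ elsewhere. This is an $E$-path in $\Omega$. The left side of (5) is $0$, so its endpoints lie in $I$.

*Squaring.* Let
$$Q=\{((\alpha,\gamma),(\alpha,\beta),(\beta,\gamma))\mid\alpha,\beta,\gamma\in\Omega\}.$$
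Then $Q(C)$ is the relational composition of $C\subseteq\Omega^2$ with itself. So $Q^{2^n}(E)$ is the $N$-fold composition of $E$, and the input is accepted iff $I\cap Q^{2^n}(E)\neq\emptyset$. By Theorem 1 and the inclusion $Q_X^{2^n}(E)\subseteq Q^{2^n}(E)$, the formula $\phi$ has a finite model if the input is accepted, and no model otherwise.

For a language in EXPTIME, a logarithmic $n$ suffices. Since $\psi_{j+1}$ contains two copies of $\psi_j$, the plain form of $\phi$ then has polynomial length. ∎

### A.3 Satisfiability for $\mathbf F_q,\mathbf G_1$ and $\mathbf F_{q/1},\mathbf G_1,\vee$

**Proof of Theorem 4.** First let $\phi$ be in $\mathbf F_{q/1},\mathbf G_1,\vee$, and put $N=|\phi|$. We work with *occurrences*, that is, nodes of the syntax tree. An occurrence is *inner* if it lies strictly below a $\mathbf G$, and *outer* otherwise.

*Types.* A *type* is a set $\tau$ of occurrences without complementary literals that satisfies three closure conditions. With a conjunction it contains both children, with a disjunction some child, and with $\mathbf G\xi$ the child $\xi$.

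There is an *edge* $\tau\to\tau'$ if $\tau'$ contains every $\mathbf G\xi\in\tau$ and every inner $\mathbf F\xi\in\tau$ with $\xi\notin\tau$. An infinite path of types is *fulfilling* if, whenever an inner $\mathbf F\xi$ appears on it, $\xi$ appears then or later. A type is *live* if it starts a fulfilling path.

Being fulfilling is a generalized Büchi condition: for each inner $\mathbf F\xi$, infinitely many types must contain $\xi$ or omit $\mathbf F\xi$. So live types can be computed in time $2^{O(N)}$, and each starts a fulfilling lasso of size $2^{O(N)}$.

*Histories.* Given a sequence of types $\tau_0\tau_1\dots$ with $\phi\in\tau_0$, we assign *times* to some outer occurrences:

- The root has time $0$.
- If a conjunction or disjunction has time $i$, so do its children that belong to $\tau_i$.
- If $\mathbf F\xi$ has time $i$, then $\xi$ has as its time the least $i'\ge i$ with $\xi\in\tau_{i'}$, if there is one.

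A position is *active* if it is the time of some occurrence. Whether position $i$ is active depends only on $\tau_0\dots\tau_i$. Deleting the inactive positions preserves the assignment, up to renumbering.

A *history* is a finite nonempty sequence of live types, starting with one that contains $\phi$, in which all positions are active and consecutive types are joined by a nonempty path of edges. A history has at most $N$ positions, so there are $2^{O(N^2)}$ histories. An occurrence *fires at* a history $h$ if its time is the last position of $h$.

For a live type $\tau_0\ni\phi$, consider the following system. It has a variable $y_h\ge0$ for each history $h$ starting with $\tau_0$, and it requires $y_{\tau_0}=1$ and:

(i) $\sum_\tau y_{h\tau}\le y_h$ for every $h$;

(ii) if an outer $\mathbf F_{\rhd q}\xi$ fires at $h$ and $y_h>0$, then $\sum_{h'}y_{h'}\rhd q\,y_h$, where $h'$ ranges over the histories with prefix $h$ at which $\xi$ fires.

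No history in the sum of (ii) is a proper prefix of another, because $\xi$ has at most one time.

*From a model to a solution.* Give each state the type consisting of the occurrences true in it. Transitions then induce edges. Almost every run is fulfilling, so all these types are live. Let $\tau_0$ be the type of $s_0$, and let $y_h$ be the probability that the types at the active positions of a run begin with $h$.

Condition (i) is immediate. For (ii), the moment at which $h$ is completed is a stopping time, and the state at that moment satisfies $\mathbf F_{\rhd q}\xi$. The occurrence $\xi$ receives a time exactly if a state satisfying $\xi$ is visited from then on. So (ii) follows from the strong Markov property.

*From a solution to a model.* Take as states the histories with $y_h>0$, each carrying its last type. With probability $y_{h\tau}/y_h$, the state $h$ moves along a fresh deterministic path of types to $h\tau$. With the remaining probability, it follows a fresh copy of a fulfilling lasso from its type. Label each state by the positive literals of its type. This chain has $2^{O(N^2)}$ states.

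Every run follows edges and ends in a fulfilling lasso, so every run is fulfilling. By structural induction, every literal, inner occurrence and $\mathbf G$-occurrence in the type of a state holds in that state.

A second structural induction shows that every outer occurrence firing at $h$ holds in the state $h$. For $\mathbf F_{\rhd q}\xi$, the histories $h'$ in (ii) satisfy $\xi$ whenever $y_{h'}>0$. They are reached from $h$ on disjoint events, with probabilities $y_{h'}/y_h$. In particular, the root satisfies $\phi$.

*Solving the system.* Replace (ii) by unconditional non-strict inequalities, and reject $\tau_0$ if the resulting linear system is infeasible. Otherwise compute a solution $y^*$ that is strict in every inequality that is strict in some solution. It can be obtained by averaging the optima of one linear program per inequality.

If $y^*$ satisfies (ii), accept. If not, there is an $h$ with $y^*_h>0$ and a strict requirement at $h$ that is tight in all solutions. Every solution of the original system then has $y_h=0$. Add this equation and repeat. Each round eliminates a variable, which gives the stated running time.

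*The fragment $\mathbf F_q,\mathbf G_1$.* Let $\phi$ be free of disjunctions. Let $\hat\phi$ result from changing all inner constraints to ${=}1$. Then $\hat\phi$ lies in $\mathbf F_{q/1},\mathbf G_1,\vee$ and implies $\phi$. It remains to show that a model of $\phi$ yields a solution of the system for $\hat\phi$.

Identify the occurrences of the two formulae, and evaluate truth with the constraints of $\phi$. Let the type of $s$ contain the outer occurrences true at $s$. For each outer $\mathbf G$-occurrence true at $s$, add all $\mathbf F$-occurrences below it, and all other occurrences below it that are true at $s$. These sets are types, and transitions induce edges.

If $\mathbf G_{=1}\xi$ is free of disjunctions and holds at $s$, then each of its subformulae holds at some state reachable from $s$. This is a lemma of [12, Section 3.2], and it follows by induction down the syntax tree. So from any state whose type contains an inner $\mathbf F\xi$, we can reach a state whose type contains $\xi$. Serving the inner $\mathbf F$-occurrences in cyclic order gives a fulfilling path. All types of states are thus live.

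For outer occurrences, membership in a type still coincides with truth. The values $y_h$ defined above therefore satisfy (i) and (ii). ∎

### A.4 Model height for $\mathbf F_{q/1},\mathbf G_1,\vee$

**Proof of Theorem 5.** Use propositions $g$, $b_1,\dots,b_{n+1}$, $c_1,\dots,c_n$ and $e_1,\dots,e_n$. Put $\alpha_i=b_i\wedge\neg b_{i+1}$. With $i,j$ ranging over $1,\dots,n$, define
$$\begin{aligned}
\mathit{Inv}&=\mathbf G_{=1}\Big(\bigwedge_i(\neg b_{i+1}\vee b_i)\ \wedge\ \big(\neg g\vee\bigwedge_i\mathbf F_{=1}\alpha_i\big)\ \wedge\ \bigwedge_j(\neg b_1\vee\neg c_j\vee\mathbf G_{=1}e_j)\Big),\\
\chi_j&=g\wedge\mathbf F_{=1}\beta_j,\\
\beta_j&=\mathbf G_{=1}c_j\wedge\mathbf F_{\ge1/2}\mathbf G_{=1}\neg e_j\wedge\mathbf F_{\ge1/2}(\mathbf G_{=1}e_j\wedge\chi_{j+1}),
\end{aligned}$$
where the conjunct $\chi_{n+1}$ is omitted. The formula $\mathit{Inv}\wedge\chi_1$ has length $O(n)$.

*A finite model.* Round $j$ is a deterministic path of $n+1$ states, all labelled with $c_k$ and $e_k$ for every $k<j$. For $i\le n$, its $i$-th state also carries $b_1,\dots,b_i$. Its first state also carries $g$, and its last state also carries $c_j$.

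The last state moves with probability $1/2$ to an absorbing state with the same label, and with probability $1/2$ to round $j+1$. Round $n+1$ is a single absorbing state labelled with all $c_k$ and $e_k$. Then $\mathit{Inv}$ holds, the first state of round $j$ satisfies $\chi_j$, and its last state satisfies $\beta_j$.

*The lower bound.* Every model has a reachable state $t$ satisfying $\mathbf G_{=1}e_j$ for all $j$. No state reachable from $t$ satisfies any $\chi_j$ or $\beta_j$. Fix a path from $s_0$ to $t$. We claim that it contains positions satisfying $\chi_1,\beta_1,\chi_2,\dots,\beta_n$, in this order.

From a position satisfying $\chi_j$, almost every run visits $\beta_j$. The runs that follow our path to $t$ have positive probability, and they can visit $\beta_j$ only before $t$. So a position satisfying $\beta_j$ follows on the path.

From a position satisfying $\beta_j$ with $j<n$, the events of reaching $\mathbf G_{=1}\neg e_j$ and of reaching $\mathbf G_{=1}e_j\wedge\chi_{j+1}$ are disjoint. Each has probability at least $1/2$, so almost every run realizes one of them. Runs through $t$ cannot realize the first. They can realize the second only before $t$. This proves the claim.

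Now follow the path from the position of $\chi_j$ to that of $\beta_j$, and continue to a state satisfying $\mathbf G_{=1}\neg e_j$. Such runs have positive probability. From the position of $\beta_j$ onwards they satisfy $c_j$ and never $\mathbf G_{=1}e_j$. By $\mathit{Inv}$, they never again satisfy $b_1$, and hence never any $\alpha_i$.

The position of $\chi_j$ satisfies $g$, and so every $\mathbf F_{=1}\alpha_i$. Thus each $\alpha_i$ occurs on the path at or after this position and strictly before that of $\beta_j$. The $\alpha_i$ are mutually exclusive by $\mathit{Inv}$. Each of the $n$ rounds therefore takes at least $n$ steps, and every path from $s_0$ to $t$ has length at least $n^2$. ∎
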